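# Sharp curvature conditions for the inertial Mann algorithm on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial Mann algorithm for a nonexpansive mapping with a fixed point on a finite-dimensional Hadamard manifold. Suppose that the inertial parameters $\lambda_n\in[0,1)$ stay away from $1$, the relaxation parameters stay away from $0$ and $1$, and $\sum\lambda_nd^p(x_n,x_{n-1})<\infty$ for a given $p\ge1$. Let $\kappa$ be positive and nondecreasing. We prove that these hypotheses force convergence on all Hadamard manifolds with curvature at least $-\kappa(r)^2$ at distance $r$ from a base point if and only if $p\le2$ and $\int_0^\infty\kappa^{1-p}\,dr=\infty$. In particular, the published convergence theorem for $p=2$ is false without further assumptions. It becomes true, under weaker parameter conditions, if $\kappa(r)=O(r)$ or the fixed point set is bounded. When the curvature is at least $-k^2$, we remove summability altogether: if the relaxation parameters lie in $[\sigma,1-\sigma]$ with $\sigma>0$ and $\lambda_n\max\{1,k\,d(x_n,x_{n-1})\}\le\sigma/4$, then the iterates converge and the residual is $o(n^{-1/2})$.

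**Keywords:** fixed point problem; Hadamard manifold; inertial Mann method; nonexpansive mapping; sectional curvature

**Mathematics Subject Classification:** 47H09, 47J25, 53C20

## 1. Introduction

Let $F$ be a nonexpansive self-mapping of a metric space. We consider the problem of finding a point $x$ with
$$x=F(x),\tag{1.1}$$
whose solution set is denoted by $\mathrm{Fix}(F)$. Monotone inclusions and equilibrium problems take this form when $F$ is a resolvent.

The basic method for (1.1) is Mann's iteration [1]. Building on Polyak [2] and on Alvarez and Attouch [3], Maingé [4] added an inertial step:
$$y_n=x_n+\lambda_n(x_n-x_{n-1}),\qquad x_{n+1}=\gamma_ny_n+(1-\gamma_n)F(y_n).\tag{1.2}$$
In a Hilbert space, (1.2) converges weakly to a fixed point, if there is one, provided that

- (C1) $0\le\lambda_n\le\lambda<1$;
- (C2) $\sum_n\lambda_nd^2(x_n,x_{n-1})<\infty$;
- (C3) $0<\inf_n\gamma_n\le\sup_n\gamma_n<1$.

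In that setting (C2) can be exchanged for restrictions on the parameters [5, 6].

On Hadamard manifolds, Mann's iteration was analysed by Li et al. [7]. Khammahawong, Chaipunya and Kumam [8] introduced the geodesic version of (1.2). Their Theorem 2 asserts convergence under (C1)–(C3) on every Hadamard manifold. (Their Theorem 1 also assumes $\sum\gamma_n<\infty$, which is incompatible with (C3).) Sahu et al. [9, Theorem 18] state a version for small inertia without (C2), and Després and Pischke [10] use the same estimate of the inertial step for a proximal method.

That estimate fails in negative curvature, as Remark 1 explains. The usual valid substitutes, such as the law of cosines in [11], have constants that grow with the distance to the solution. For this reason many analyses of Riemannian momentum methods assume bounded iterates; see the discussion in [12].

The purpose of this paper is to determine what is true without assuming bounded iterates. Let $\mathrm{Fix}(F)\ne\emptyset$, and let the curvature at distance $r$ from a base point be at least $-\kappa(r)^2$.

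1. Under (C1) and weakened forms of (C2) and (C3), the iterates either converge or tend to infinity. They converge if $\int_0^\infty dr/\kappa=\infty$, or if $\mathrm{Fix}(F)$ is bounded and $\sup\gamma_n<1$ (Theorem 1).
2. If $\kappa$ is constant and (C3) holds, no summability is needed. An explicit bound on each $\lambda_n$ gives convergence and a last-iterate rate (Theorem 2).
3. If the exponent $2$ in (C2) is replaced by $p\ge1$, convergence holds throughout the class of manifolds defined by $\kappa$ exactly when $p\le2$ and $\int_0^\infty\kappa^{1-p}\,dr=\infty$ (Theorem 3). When the integral is finite, there are three-dimensional counterexamples for all constant parameters $\lambda,\gamma\in(0,1)$ (Theorem 4).

The proof of Theorem 1 borrows the use of positive parts of increments from [3] and a change of variable from Bihari [13]. The condition $\int dr/\kappa=\infty$ is familiar from the Omori–Yau maximum principle [14].

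Section 2 collects the geometric tools. Section 3 contains the convergence theorems, and Section 4 applies them to inclusion and equilibrium problems. Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold: a finite-dimensional, complete, simply connected Riemannian manifold with sectional curvature $\sec\le0$. For $a,b\in M$ and $t\in\mathbb R$, put
$$[a,b]_t:=\exp_a(t\exp_a^{-1}b),$$
and let $[a,b]$ be the geodesic segment from $a$ to $b$. We write $t^+=\max\{t,0\}$. A mapping $F:M\to M$ is *nonexpansive* if it is $1$-Lipschitz.

**Definition 1.** A nondecreasing function $\kappa:[0,\infty)\to(0,\infty)$ is a *curvature bound* of $M$ if there is $o\in M$ such that $\sec\ge-\kappa(d(o,x))^2$ at every $x\in M$.

Every $M$ has a curvature bound, because closed balls are compact. The following comparison results are standard.

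**Proposition 1.** [15, 16] *Let $a,b,z\in M$.*

(i) *For $t\in[0,1]$,*
$$d^2([a,b]_t,z)\le(1-t)d^2(a,z)+t\,d^2(b,z)-t(1-t)d^2(a,b).\tag{2.1}$$

(ii) *The mapping $\exp_a^{-1}$ is $1$-Lipschitz. The function $d(a,\cdot)$ is convex, and so is the norm of every Jacobi field.*

(iii) *If $\sec\ge-k^2$, then $\exp_a$ is $\frac{\sinh kr}{kr}$-Lipschitz on $\{\|v\|\le r\}$. This constant, read as $1$ when $kr=0$, is at most $1.02$ when $kr\le1/3$.*

(iv) *The gradient of $\frac12d^2(\cdot,z)$ at $a$ is $-\exp_a^{-1}z$. If $\sec\ge-k^2$ along $[a,z]$, the eigenvalues of its Hessian at $a$ lie in $[1,1+k\,d(a,z)]$.*

**Remark 1.** The proofs in [8] use the inequality $\|\exp_x^{-1}z-\mathrm P_{x,y}\exp_y^{-1}z\|\le d(x,y)$, where $\mathrm P$ is parallel transport [8, Lemma 3]. The component of this vector along $[x,y]$ is the integral of the second derivative of $\frac12d^2(\cdot,z)$ along that segment. For three non-collinear points of the hyperbolic plane, it exceeds $d(x,y)$.

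Likewise, [9, Proposition 9] and [10, Lemma 2.2] state that
$$d^2([x,y]_{-t},z)\le(1+t)d^2(x,z)-t\,d^2(y,z)+t(1+t)d^2(x,y).$$
However, (2.1) gives the reverse inequality, and it is strict for such triples when $t>0$.

We use the next lemma instead. The comparison between the differential of the exponential map and parallel transport in its proof is classical; see [17] for its use in optimization.

**Lemma 1.** *Fix $z\in M$ and define*
$$h(u):=\sqrt{1+d^2(u,z)},\qquad B_a(u):=h(u)-h(a)-\langle\nabla h(a),\exp_a^{-1}u\rangle .$$
*Then $h$ is convex and $1$-Lipschitz, $B_a\ge0$, and the following hold.*

(i) *If $\hat u=[a,u]_{-\mu}$, then $h(\hat u)+\mu h(u)-(1+\mu)h(a)=B_a(\hat u)+\mu B_a(u)$.*

(ii) *If $h(b)\le h(a)$ and $t\in[0,1]$, then $h([a,b]_t)\le h(a)-\dfrac{t(1-t)d^2(a,b)}{2h(a)}$.*

(iii) *Let $\sec\ge-k^2$ on a closed ball centred at $z$, and put $L=1+2k$. For $a,u,v$ in this ball,*
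$$|B_a(u)-B_a(v)|\le L\max\{d(a,u),d(a,v)\}\,d(u,v).$$
*In particular, $B_a(u)\le L\,d^2(a,u)$.*

*Proof.* We have $\|\nabla h\|<1$ and $h\,\mathrm{Hess}\,h=\mathrm{Hess}\,\frac12d^2(\cdot,z)-dh\otimes dh$. By Proposition 1(iv), $h$ is convex, so $B_a\ge0$. Moreover, $\|\mathrm{Hess}\,h\|\le1+k$ on the ball in (iii).

Assertion (i) follows from $\exp_a^{-1}\hat u+\mu\exp_a^{-1}u=0$. For (ii), inequality (2.1) gives $h^2([a,b]_t)\le h^2(a)-t(1-t)d^2(a,b)$, and we take square roots.

To prove (iii), let $\rho=d(a,u)$ and let $\xi\in T_uM$ be a unit vector. Identify the tangent spaces along $t\mapsto[a,u]_t$ by parallel transport. Let $J$ be the Jacobi field with $J(0)=0$ and $J(1)=\xi$, so that $d(\exp_a^{-1})_u\xi=J'(0)$.

Convexity gives $\|J(t)\|\le t$. Hence $\|J'(0)\|\le1$, and the Jacobi equation gives $\|J''(t)\|\le k^2\rho^2t$. By Taylor's formula,
$$\|\xi-J'(0)\|\le\min\{2,k^2\rho^2/6\}\le k\rho .$$
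Therefore
$$|(dB_a)_u\xi|\le\|\nabla h(u)-\nabla h(a)\|+\|\xi-J'(0)\|\le L\rho .$$
Integrating this bound along $[u,v]$ and using the convexity of $d(a,\cdot)$ proves (iii). □

## 3. Main results

We study the algorithm of [8].

**Algorithm 1.** Let $F:M\to M$ and $x_0,x_1\in M$. For $n\ge1$, choose $\lambda_n\ge0$ and $\gamma_n\in(0,1)$, and set
$$y_n:=\exp_{x_n}(-\lambda_n\exp_{x_n}^{-1}x_{n-1}),\qquad x_{n+1}:=\exp_{y_n}\big((1-\gamma_n)\exp_{y_n}^{-1}F(y_n)\big).$$

We use the notation
$$s_n:=d(x_n,x_{n-1}),\qquad e_n:=d(x_n,y_n)=\lambda_ns_n,\qquad\delta_n:=d(y_n,F(y_n)),$$
and replace (C2) and (C3) by the conditions
$$(\mathrm A_p)\quad\sum_{n\ge2}\frac{e_n^p}{(\lambda_n+\gamma_{n-1})^{p-1}}<\infty,\qquad\qquad(\mathrm B)\quad\sum_{n\ge1}\gamma_n(1-\gamma_n)=\infty .$$

**Remark 2.** For $p\ge1$, the $n$th term in $(\mathrm A_p)$ is at most $\lambda_ns_n^p$. Thus (C2) implies $(\mathrm A_2)$, and clearly (C3) implies (B). Under (C1) and (C3), condition $(\mathrm A_2)$ asks only that $\sum\lambda_n^2s_n^2<\infty$.

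**Theorem 1.** *Let $M$ have curvature bound $\kappa$, and let $F:M\to M$ be nonexpansive with $\mathrm{Fix}(F)\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 1 under* (C1), $(\mathrm A_p)$ *and* (B), *where $1\le p\le2$. Then either $\{x_n\}$ converges to a fixed point of $F$, or $d(o,x_n)\to\infty$. The first alternative holds in each of the following cases:*

(i) $\int_0^\infty\kappa(r)^{1-p}\,dr=\infty$;

(ii) *$\mathrm{Fix}(F)$ is bounded and $\sup_n\gamma_n<1$.*

*Proof.* Put $\mu_n=\lambda_n+\gamma_{n-1}<2$ and $\epsilon_n=e_n^p/\mu_n^{p-1}$. Both $\sum\epsilon_n$ and $\sum e_n^p$ are finite. Fix $z\in\mathrm{Fix}(F)$, take $h$ from Lemma 1, and define
$$I_n=h(y_n)-h(x_n),\qquad G_n=h(y_n)-h(x_{n+1}),\qquad V_n=h(y_n)+\frac{\lambda}{1-\lambda}I_n^+ .$$
Then $|I_n|\le e_n$. Since $h(F(y_n))\le h(y_n)$, Lemma 1(ii) gives
$$G_n\ge\frac{\gamma_n(1-\gamma_n)\delta_n^2}{2h(y_n)}.\tag{3.1}$$

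*Step 1: the inertial step.* Let $n$ be so large that $e_{n-1},e_n\le1$. The points $x_{n-1},y_{n-1},x_n,y_n$ lie within distance $V_{n-1}+1$ of $z$. Hence Lemma 1(iii) applies to them with $L=\ell(V_{n-1})$, where
$$\ell(v):=1+2\kappa(v+1+d(o,z)).$$
Write $B=B_{x_n}$. By Lemma 1(i) and (iii),
$$I_n=\lambda_n(I_{n-1}-G_{n-1})+B(y_n)+\lambda_nB(x_{n-1})\le\lambda I_{n-1}^++Le_n^2+\lambda_nB(x_{n-1}).\tag{3.2}$$
We have two bounds for the last term:
$$B(x_{n-1})\le Ls_n^2,\qquad B(x_{n-1})\le\frac{G_{n-1}}{\gamma_{n-1}}+2Ls_ne_{n-1}.\tag{3.3}$$
The first is Lemma 1(iii), and it implies the second if $e_{n-1}\ge s_n$. If $e_{n-1}<s_n$, then $d(x_n,y_{n-1})\le2s_n$, so $B(x_{n-1})\le B(y_{n-1})+2Ls_ne_{n-1}$. Lemma 1(i), with $u=y_{n-1}$, $\hat u=F(y_{n-1})$ and $\mu=\gamma_{n-1}/(1-\gamma_{n-1})$, gives $B(y_{n-1})\le G_{n-1}/\gamma_{n-1}$. This proves (3.3).

Let $c=(1-\lambda)/2$. If $\lambda_n\le c\gamma_{n-1}$, we insert the second bound of (3.3) into (3.2). Otherwise we insert the first and use $s_n\le(1+1/c)e_n/\mu_n$. In both cases
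$$I_n\le\lambda I_{n-1}^++cG_{n-1}+Le_nb_n,\qquad b_n:=2e_{n-1}+(3+1/c)\frac{e_n}{\mu_n}.$$
We also have $I_n\le e_n$, and $\min\{1,t\}\le t^{p-1}$ for $t\ge0$. Consequently,
$$I_n^+\le\lambda I_{n-1}^++cG_{n-1}+L^{p-1}e_nb_n^{p-1}.\tag{3.4}$$
The numbers $\eta_n:=e_nb_n^{p-1}/(1-\lambda)$ are summable. Indeed,
$$e_nb_n^{p-1}\le2e_ne_{n-1}^{p-1}+(3+1/c)\epsilon_n\le2(e_n^p+e_{n-1}^p)+(3+1/c)\epsilon_n .$$

*Step 2: the dichotomy and case* (i). From $h(y_n)=h(y_{n-1})-G_{n-1}+I_n$ and (3.4), we obtain
$$V_n-V_{n-1}\le-G_{n-1}+\frac{I_n^+-\lambda I_{n-1}^+}{1-\lambda}\le-\frac12G_{n-1}+\ell(V_{n-1})^{p-1}\eta_n .$$
The function $\Psi(v)=\int_0^v\ell(t)^{1-p}\,dt$ is nonnegative, strictly increasing and concave. Therefore
$$\Psi(V_n)\le\Psi(V_{n-1})-\frac12\ell(V_{n-1})^{1-p}G_{n-1}+\eta_n .\tag{3.5}$$
Thus $\Psi(V_n)$ has a finite limit, and $V_n$ has a limit in $[1,\infty]$. In case (i) the latter is finite, because $\Psi$ is unbounded. Since $V_n-h(x_n)\to0$, the limit of $d(x_n,z)$ exists in $[0,\infty]$ for every $z\in\mathrm{Fix}(F)$.

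Suppose that $d(o,x_n)\not\to\infty$. Then all these limits are finite, and (3.5) gives $\sum G_n<\infty$. By (3.1) and (B), $\liminf\delta_n=0$. Hence a subsequence of the bounded sequence $\{y_n\}$ converges to a fixed point $x^*$. Since $e_n\to0$ and $\lim d(x_n,x^*)$ exists, $x_n\to x^*$.

*Step 3: case* (ii). Suppose that $\sup\gamma_n<1$ and $d(o,x_n)\to\infty$. We show that $\mathrm{Fix}(F)$ is unbounded.

We first claim that $\liminf\delta_n=0$. Otherwise, (3.1) and the inequality $s_n\ge(1-\gamma_{n-1})\delta_{n-1}-e_{n-1}$ provide $\nu>0$ such that, for large $n$,
$$s_n\ge\nu,\qquad G_{n-1}\ge\nu\gamma_{n-1}/h(y_{n-1}).$$
If $h(y_n)>h(y_{n-1})$, then $e_n>G_{n-1}$. Together with $\lambda_n\le e_n/\nu$, this gives $\mu_n\le2e_nh(y_{n-1})/\nu$, and so $e_n\le(2h(y_{n-1})/\nu)^{p-1}\epsilon_n$. It follows that, for all large $n$,
$$h(y_n)\le h(y_{n-1})\big(1+(2/\nu)^{p-1}\epsilon_n\big).$$
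Then $\{y_n\}$ is bounded, a contradiction. This proves the claim.

Now fix $R>0$. For large $n$, put $\rho_n=d(z,y_n)$, $t_n=R/\rho_n$ and $u_n=[z,y_n]_{t_n}$. We have $d(F(u_n),z)\le R$ and $d(F(u_n),y_n)\le\rho_n-R+\delta_n$. By (2.1),
$$d^2(u_n,F(u_n))\le(1-t_n)R^2+t_n(\rho_n-R+\delta_n)^2-t_n(1-t_n)\rho_n^2\le2R\delta_n+\delta_n^2 .$$
By compactness, $F$ has a fixed point at distance $R$ from $z$. Since $R$ is arbitrary, $\mathrm{Fix}(F)$ is unbounded. □

For $p=2$, case (i) includes $\kappa(r)=C(1+r)\log(2+r)$. We next show that summability can be dropped when $\kappa$ is constant.

**Theorem 2.** *Let $\sec\ge-k^2$ on $M$ with $k\ge0$, and let $F:M\to M$ be nonexpansive with $\mathrm{Fix}(F)\ne\emptyset$. Let $0<\sigma\le1/2$, and let $\{x_n\}$ be generated by Algorithm 1 with*
$$\sigma\le\gamma_n\le1-\sigma,\qquad0\le\lambda_n\le\frac{\sigma}{4\max\{1,k\,d(x_n,x_{n-1})\}}.\tag{3.6}$$
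*Then $\{x_n\}$ converges to a fixed point of $F$, and $d(x_n,F(x_n))=o(n^{-1/2})$.*

*Proof.* Put $\lambda=\sigma/4\le1/8$, so that $\lambda_n\le\lambda$ and $ke_n\le\lambda$. Define
$$P_n=-\exp_{y_n}^{-1}x_n,\qquad U_n=\exp_{y_n}^{-1}F(y_n),\qquad w_n=\exp_{y_n}P_n=[x_n,x_{n-1}]_{-2\lambda_n}.$$
We measure the misalignment of the inertial step and the Mann step by
$$m_n:=\min_{0\le\beta\le\lambda}\|P_n-\beta U_n\| .$$
Fix $n$, let $\beta$ be a minimizer, and write $\alpha=1-\gamma_n$, $\delta=\delta_n$ and $m=m_n$. The vector $\beta U_n$ is the projection of $P_n$ onto a segment containing $0$. Hence
$$\beta\delta\le e_n,\qquad m\le e_n\le\lambda\delta+m.\tag{3.7}$$

*Step 1: comparison with points on one geodesic.* Let $\varphi(t)=\exp_{y_n}(tU_n)$, so that $x_{n+1}=\varphi(\alpha)$. Put $x'=\varphi(-\beta)$ and $w'=\varphi(\beta)$. For $\mu\in\{\lambda_{n+1},2\lambda_{n+1}\}$, put
$$v_\mu=[x_{n+1},x_n]_{-\mu},\qquad v_\mu'=[x_{n+1},x']_{-\mu}=\varphi(\alpha+\mu(\alpha+\beta)).$$
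The two points $v_\mu$ are $y_{n+1}$ and $w_{n+1}$. We claim that
$$d(x_n,x')\le1.02\,m,\qquad d(w_n,w')\le1.02\,m,\qquad d(v_\mu,v_\mu')\le1.05\,\mu m.\tag{3.8}$$
The first two bounds follow from (3.7) and Proposition 1(iii). By Proposition 1(ii), the vectors $\exp_{x_{n+1}}^{-1}v_\mu$ and $\exp_{x_{n+1}}^{-1}v'_\mu$ then differ by at most $1.02\,\mu m$. Their norms, multiplied by $k$, are at most $2\lambda+2.04\lambda^2<1/3$. Proposition 1(iii) gives the third bound.

Set $\beta'=\lambda_{n+1}(\alpha+\beta)\in[0,\lambda]$ and $\theta=\alpha+\beta'\in[\sigma,1-3\sigma/4]$. The same comparison of vectors, for $\mu=\lambda_{n+1}$, yields
$$k\beta'\delta\le\lambda+1.02\lambda^2\le\frac{8\lambda}7\le\frac17,\qquad k\lambda_{n+1}\delta\le\frac{k\beta'\delta}{\sigma}\le\frac27 .\tag{3.9}$$

*Step 2: $\sum m_n^2<\infty$.* The vector fields
$$X(u)=-(1-\theta)\exp_u^{-1}y_n-\theta\exp_u^{-1}F(y_n),$$
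$$Z(u)=-\exp_u^{-1}x_{n+1}-\beta'\big(\exp_u^{-1}F(y_n)-\exp_u^{-1}y_n\big)$$
vanish at $\varphi(\theta)$. By (3.8), the segment $[\varphi(\theta),y_{n+1}]$ has length at most $1.05\lambda_{n+1}m$. On it, $k\,d(\cdot,y_n)$ and $k\,d(\cdot,F(y_n))$ are at most $k\delta+0.02$, and $k\,d(\cdot,x_{n+1})\le1/7$. Integrating the Hessian bound of Proposition 1(iv) along this segment and using (3.9), we get
$$\|X(y_{n+1})\|\le1.05\lambda_{n+1}m\,(1.02+k\delta)\le m/2,$$
$$\|Z(y_{n+1})\|\le1.05\lambda m\Big(\frac87+2\beta'(1.02+k\delta)\Big)\le2\lambda m .$$

In $T_{y_{n+1}}M$, define
$$A=-\exp_{y_{n+1}}^{-1}y_n,\qquad\widetilde U=A+\exp_{y_{n+1}}^{-1}F(y_n),\qquad\Delta=U_{n+1}-\widetilde U .$$
Proposition 1(ii) and the nonexpansiveness of $F$ give
$$\|\widetilde U\|\le\delta,\qquad\|A+\Delta\|\le d(F(y_{n+1}),F(y_n))\le\|A\| .$$
Square the last inequality and substitute $A=\theta\widetilde U+X(y_{n+1})$. This yields
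$$\theta\big(\delta_{n+1}^2-\|\widetilde U\|^2\big)+(1-\theta)\|\Delta\|^2\le m\|\Delta\|\le\frac{1-\theta}2\|\Delta\|^2+\frac{m^2}{2(1-\theta)} .$$
Since $1-\theta\ge3\sigma/4$ and $\theta(1-\theta)\ge3\sigma/8$, it follows that
$$\delta_{n+1}^2\le\delta^2-\frac{3\sigma}8\|\Delta\|^2+\frac4{3\sigma}m^2.\tag{3.10}$$
Moreover, $P_{n+1}-\beta'U_{n+1}=Z(y_{n+1})-\beta'\Delta$, and so
$$m_{n+1}^2\le(2\lambda m+\lambda\|\Delta\|)^2\le\frac18m^2+\frac{\sigma^2}8\|\Delta\|^2.\tag{3.11}$$
By (3.10) and (3.11), the quantity $W_n:=\delta_n^2+2m_n^2/\sigma$ satisfies
$$W_{n+1}\le W_n-\frac5{12\sigma}m_n^2 .$$
Thus $\{W_n\}$ is nonincreasing and $\sum m_n^2<\infty$.

*Step 3: boundedness.* Fix $z\in\mathrm{Fix}(F)$ and use Lemma 1 with $L=1+2k$. Two applications of Lemma 1(i) give
$$\begin{aligned}h(v_\mu)-\mu h(w_n)={}&(1+\mu)h(x_{n+1})-2\mu h(y_n)+B_{x_{n+1}}(v_\mu)\\&+\mu\big[B_{x_{n+1}}(x_n)-B_{y_n}(x_n)-B_{y_n}(w_n)\big].\end{aligned}$$
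The same identity holds with $(v'_\mu,w',x')$ in place of $(v_\mu,w_n,x_n)$. In every term $B_a(u)$ of these identities, $d(a,u)\le\delta+e_n\le\frac98(\delta+m)$. Subtract the identities and apply Lemma 1(iii), (3.8) and $\mu\le1/4$. We obtain
$$h(v_\mu)-\mu h(w_n)\le h(v'_\mu)-\mu h(w')+2L(\delta+m)m.\tag{3.12}$$

Let $t=\alpha(1+\mu)/(1-\mu)$. Since $\mu\le\sigma/2$, we have $\sigma\le t\le1-\sigma^2/2$, and hence $t(1-t)\ge\sigma^2/4$. Also $v'_\mu=\varphi(\mu\beta+(1-\mu)t)$. Put $\nu=\sigma^2/32$ and $H_n=\max\{h(y_n),h(w_n)\}\ge1$. The convexity of $h\circ\varphi$ and Lemma 1(ii) give
$$h(v'_\mu)-\mu h(w')\le(1-\mu)h(\varphi(t))\le(1-\mu)h(y_n)-\frac{2\nu\delta^2}{H_n}.$$
Insert this into (3.12), for both values of $\mu$, and use $2L\delta m\le\nu\delta^2/H_n+L^2H_nm^2/\nu$. The result is
$$H_{n+1}\le\big(1+(2L+L^2/\nu)m_n^2\big)H_n-\frac{\nu\delta_n^2}{H_n}.$$
By Step 2, $\{H_n\}$ is bounded, and therefore $\sum\delta_n^2<\infty$.

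*Step 4: conclusion.* By (3.7), $\sum e_n^2<\infty$, so $(\mathrm A_2)$ holds. Theorem 1(i), with a constant curvature bound, shows that $\{x_n\}$ converges to a fixed point. The sequence $\{W_n\}$ is nonincreasing and summable, so $nW_n\to0$. Finally,
$$d(x_n,F(x_n))\le\delta_n+2e_n\le2(\delta_n+m_n)=o(n^{-1/2}).\qquad\square$$

**Remark 3.** Rule (3.6) uses only $k$, $\sigma$ and the last step. It requires no information about $\mathrm{Fix}(F)$ and no monotonicity of $\{\lambda_n\}$. If the largest admissible $\lambda_n$ is always chosen, then $\lambda_n=\sigma/4$ for all large $n$.

The examples of Section 5 show that the range of $p$ and the integral condition in Theorem 1 are both optimal.

**Theorem 3.** *Let $p\ge1$, and let $\kappa:[0,\infty)\to(0,\infty)$ be nondecreasing. Consider Algorithm 1 for all Hadamard manifolds with curvature bound $\kappa$ and all nonexpansive mappings with a fixed point. The following are equivalent.*

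(a) *Every sequence satisfying* (C1), (C3) *and $\sum\lambda_nd^p(x_n,x_{n-1})<\infty$ converges to a fixed point.*

(b) *Every sequence satisfying* (C1), $(\mathrm A_p)$ *and* (B) *converges to a fixed point.*

(c) *$p\le2$ and $\int_0^\infty\kappa(r)^{1-p}\,dr=\infty$.*

*Proof.* Theorem 1 gives (c)⇒(b), and Remark 2 gives (b)⇒(a). If the integral is finite, then $p>1$ and (a) fails by Theorem 4 below. If $p>2$, then (a) fails by Example 1 below, since every $\kappa$ is a curvature bound of $\mathbb R^2$. □

## 4. Applications

### 4.1. Inclusion problems

A multivalued vector field $A$ is *monotone* if $\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0$ whenever $u\in A(x)$ and $v\in A(y)$. For $\mu>0$, its resolvent
$$J_\mu^A(x)=\{z\in M:\exp_z^{-1}x\in\mu A(z)\}$$
is then single-valued and nonexpansive on its domain, and $\mathrm{Fix}(J_\mu^A)=A^{-1}(\mathbf 0)$ [18].

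**Corollary 1.** *Let $\sec\ge-k^2$. Let $A$ be monotone, with $A^{-1}(\mathbf 0)\neq\emptyset$ and $J_\mu^A$ defined on all of $M$. Suppose that the parameters satisfy either* (3.6), *or* (C1), $(\mathrm A_2)$ *and* (B). *Then Algorithm 1 with $F=J_\mu^A$ converges to a point of $A^{-1}(\mathbf 0)$.*

*Proof.* Apply Theorem 2 or Theorem 1(i), respectively. □

### 4.2. Equilibrium problems

Let $Q\subset M$ be nonempty, closed and convex, and let $f:Q\times Q\to\mathbb R$ satisfy $f(x,y)+f(y,x)\le0$. Write $EP(f)$ for the set of $x\in Q$ with $f(x,\cdot)\ge0$ on $Q$. For $\mu>0$, the resolvent
$$R_\mu^f(x)=\{z\in Q:\mu f(z,y)\ge\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ \text{ for all }y\in Q\}$$
is single-valued and nonexpansive on its domain, and $\mathrm{Fix}(R^f_\mu)=EP(f)$ [19].

**Corollary 2.** *Let $M$ be any Hadamard manifold. Suppose that $EP(f)$ is nonempty and bounded, and that $R_\mu^f$ is defined on all of $M$. Under* (C1), $(\mathrm A_2)$, (B) *and $\sup\gamma_n<1$, Algorithm 1 with $F=R_\mu^f$ converges to a point of $EP(f)$.*

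*Proof.* Apply Theorem 1(ii). □

## 5. Examples

We construct an orbit that winds around a line of fixed points while drifting along it. The next lemma supplies the cross-section of the manifold.

**Lemma 2.** *Let $\lambda,\gamma\in(0,1)$. There exist a Hadamard metric $g_Y$ of bounded curvature on $Y=\mathbb C$, a number $b>0$, and $\xi,\omega\in Y$ with $|\omega|=1$, such that:*

(i) *$d(0,u)=|u|$ for all $u$, and $u\mapsto\omega u$ is an isometry;*

(ii) *$g_Y$ dominates the Euclidean metric and equals it on $\{|u|\le b\}$;*

(iii) *the points $y_*=[\xi,\omega^{-1}\xi]_{-\lambda}$ and $z_*=[y_*,\omega\xi]_{1/(1-\gamma)}$ satisfy $|z_*|<b<|y_*|$.*

*If $\gamma<\lambda/(1+2\lambda)$, one can take $Y$ to be the Euclidean line instead.*

*Proof.* On the line, take $\xi=1$ and $\omega=-1$. Then $y_*=1+2\lambda$ and $|z_*|=(1+\gamma y_*)/(1-\gamma)$. Thus $|z_*|<y_*$ exactly when $\gamma<\lambda/(1+2\lambda)$.

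In general, let $\zeta=1+\frac\gamma{1-\gamma}(1-i\lambda)$, a point of the open lower half-plane. Let $Q$ be the regular $N$-gon in the closed lower half-plane with side $[0,1]$, and let $b$ be its inradius. Choose $N\ge5$ so large that $\zeta$ lies in the open inscribed disc.

Attach a copy of
$$E=\{s+it:\ t\ge0,\ -t\le s\le1+t\}$$
along its base to each side of $Q$. At each vertex, glue together the two boundary rays that start there. We obtain a complete surface homeomorphic to the plane. It is flat except at the vertices, where the cone angle is $2\pi m:=5\pi/2-2\pi/N>2\pi$. The rotation $R$ of $Q$ with $R(0)=1$ extends to an isometry of this surface. We use the planar coordinates of $Q\cup E$.

For small $\eta>0$, let $\xi=R^{-1}(1-\eta)$. This point lies on the side preceding $[0,1]$, at distance $\eta$ from $0$. The chord from $R^{-1}\xi$ to $\xi$ meets that side at a positive angle, which tends to $0$ with $\eta$.

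Prolong the chord by $\lambda$ times its length, and call the endpoint $y_*$. The prolongation runs in the flat sector of angle $3\pi/2$ formed by the two copies of $E$ at $0$, and it misses the vertex. As $\eta\to0$, the point $y_*$ tends to the point of this sector at distance $\lambda$ from $0$ and at angle $\pi$ from the preceding side. That point is $i\lambda\in E$. Hence
$$z_*:=y_*+\frac{1-\eta-y_*}{1-\gamma}\longrightarrow\zeta .$$
Fix $\eta$ so small that $y_*$ is interior to $E$ and $z_*$ lies in the open inscribed disc. The straight segment from $y_*$ through $R\xi=1-\eta$ to $z_*$ lies in $E\cup Q$ and misses the vertices.

It remains to smooth the cone points. Take disjoint discs of a small radius $\varrho$ about them, missing the prolonged chord, the last segment and the inscribed disc. On each disc the metric is $dr^2+m^2r^2d\vartheta^2$. Replace it by
$$dr^2+f(r)^2d\vartheta^2,\qquad-(m-1)\varrho/2\le r\le\varrho,$$
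where $f$ is a smooth convex function that equals $\max\{r+(m-1)\varrho/2,\ mr\}$ outside a small neighbourhood of $\varrho/2$.

The new surface is smooth, and its curvature $-f''/f$ is nonpositive and compactly supported. It is therefore a Hadamard surface. The two geodesics and the isometry $R$ are preserved. Normal coordinates at the centre of $Q$ give (i)–(iii). □

**Theorem 4.** *Let $\lambda,\gamma\in(0,1)$, and let $\kappa:[0,\infty)\to(0,\infty)$ be nondecreasing. There exist a three-dimensional Hadamard manifold with curvature bound $\kappa$, a nonexpansive mapping $F$ with $\mathrm{Fix}(F)\ne\emptyset$, and a sequence generated by Algorithm 1 with $\lambda_n\equiv\lambda$ and $\gamma_n\equiv\gamma$, such that*
$$d(o,x_n)\to\infty,\qquad\sup_nd(x_n,x_{n-1})<\infty,$$
*and $\sum_nd^p(x_n,x_{n-1})<\infty$ for every $p>1$ with $\int_0^\infty\kappa^{1-p}\,dr<\infty$. If $\gamma<\lambda/(1+2\lambda)$, there is also a two-dimensional example.*

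*Proof.* Take the data of Lemma 2, and let $g_0=g_Y+dt^2$ on $Y\times\mathbb R$.

*Step 1: a family of metrics.* Let $0<\epsilon\le1$, and let $\psi:\mathbb R\to\mathbb R$ be smooth with $-1\le\psi'\le0$ and $|\psi''|\le\epsilon$. Put
$$g_{\epsilon,\psi}=e^{2\Phi}g_0,\qquad\Phi(u,t)=\frac\epsilon2|u|^2+\psi(t).$$
For a plane with $g_0$-orthonormal basis $E_1,E_2$, the conformal change formula [20, Theorem 1.159] reads
$$e^{2\Phi}\sec=\sec_{g_0}-\sum_{j=1}^2\mathrm{Hess}\,\Phi(E_j,E_j)-\Big(\|\nabla\Phi\|^2-\sum_{j=1}^2(E_j\Phi)^2\Big),$$
where the right side is computed in $g_0$. We may take $E_1$ tangent to $Y$. By Proposition 1(iv), the two Hessian terms are then at least $\epsilon$ and $-\epsilon$, so $\sec\le0$.

The same proposition bounds the right side below by $-C(1+|u|^2)$, with $C$ depending only on $g_Y$. Hence there is $A_\epsilon>0$, independent of $\psi$, such that
$$-A_\epsilon^2e^{-2\psi(t)}\le\sec\le0.\tag{5.1}$$
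In particular, $g_{\epsilon,0}\ge g_0$ is a Hadamard metric.

*Step 2: choice of constants.* For a Hadamard metric $g$ on $Y\times\mathbb R$ and $\tau\ge0$, use the geodesics of $g$ to define
$$(u,\alpha)=[(\xi,0),(\omega^{-1}\xi,-\tau)]_{-\lambda},\qquad(v,\beta)=[(u,\alpha),(\omega\xi,\tau)]_{1/(1-\gamma)}.\tag{5.2}$$
These points depend continuously on $(g,\tau)$ when Hadamard metrics carry the $C^2_{\rm loc}$ topology. Indeed, the exponential maps then vary continuously in $C^1_{\rm loc}$. They are diffeomorphisms, so their inverses vary continuously by the inverse function theorem.

For $(g,\tau)=(g_0,0)$, the points (5.2) are $(y_*,0)$ and $(z_*,0)$. Choose $b_0>0$ with $|y_*|>b+b_0$. Then fix $\epsilon$ so small that $|u|>b+b_0$ and $|v|<b$ for $(g_{\epsilon,0},0)$. Here $\alpha=\beta=0$, because $Y\times\{0\}$ is the fixed set of an isometric reflection and hence totally geodesic.

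Put $\eta=\epsilon b_0^2/(6b+2)$. Finally, fix $\tau>0$ so small that the points (5.2) for $(g_{\epsilon,0},\tau)$ satisfy
$$|u|>b+b_0,\qquad|v|<b,\qquad|\beta-\alpha|<b\eta.\tag{5.3}$$

*Step 3: the manifold.* Set $\kappa(r)=\kappa(0)$ for $r<0$. Take a smooth probability density $\chi$ supported in $[0,1]$, and for $T>0$ let
$$a(r)=A_\epsilon\int_0^1\frac{\chi(s)}{\kappa(r-Ts)}\,ds .$$
This function is smooth, bounded and nonincreasing, and
$$A_\epsilon/\kappa(r)\le a(r)\le A_\epsilon/\kappa(r-T).\tag{5.4}$$
Its first two derivatives are $O(T^{-1})$ and $O(T^{-2})$, uniformly in $r$. Fix $T$ such that $|a'|\le1$ and $|aa''|\le\epsilon$. Since $1/\kappa$ has a finite limit at $+\infty$, both $a'$ and $a''$ tend to $0$ there.

The solution of $r'(t)=a(r(t))$ with $r(0)=0$ is a diffeomorphism of $\mathbb R$. Put $\psi(t)=\log a(r(t))$. Then $\psi'=a'(r)$ and $\psi''=a(r)a''(r)$, so Step 1 applies, and $\psi',\psi''\to0$ at $+\infty$.

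Let $M$ be $Y\times\mathbb R$ with the metric
$$g=g_{\epsilon,\psi}=e^{\epsilon|u|^2}\big(a(r)^2g_Y+dr^2\big),$$
and let $o=(0,0)$. We have $d(o,(u,t))\ge|r(t)|$. On each ball about $o$, the function $a(r)$ is therefore bounded away from zero, and so $|u|$ is bounded. Thus $M$ is complete. By (5.1) and (5.4), it is a Hadamard manifold with curvature bound $\kappa$.

*Step 4: the sequence.* Let $S(u,t)=(\omega u,t+\tau)$ and $x_n=S^n(\xi,0)$. Then $d(o,x_n)\ge r(n\tau)\to\infty$. Applying $S^n$ to a fixed path from $x_0$ to $x_1$ in $\{t\ge0\}$ gives
$$d(x_n,x_{n+1})\le Ce^{\psi(n\tau)}\le Ce^{\psi(0)} .$$
Moreover,
$$\sum_{n\ge1}e^{p\psi(n\tau)}\le\frac1\tau\int_0^\infty e^{p\psi(t)}\,dt=\frac1\tau\int_0^\infty a(r)^{p-1}\,dr .$$
In view of (5.4), the sequence $\{x_n\}$ has all the required metric properties.

Define
$$y_n=[x_n,x_{n-1}]_{-\lambda}=:S^n(u_n,\alpha_n),\qquad z_n=[y_n,x_{n+1}]_{1/(1-\gamma)}=:S^n(v_n,\beta_n).$$
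Multiplying a metric by a constant does not change its geodesics. Hence $(u_n,\alpha_n)$ and $(v_n,\beta_n)$ are the points (5.2) for the metric $e^{-2\psi(n\tau)}(S^n)^*g$. These metrics converge to $g_{\epsilon,0}$ in $C^2_{\rm loc}$. Therefore $u_n,\alpha_n,v_n,\beta_n$ converge, and their limits satisfy (5.3).

*Step 5: the mapping.* It suffices to find a nonexpansive $F$ that has a fixed point and satisfies $F(y_n)=z_n$ for large $n$. A tail of $\{x_n\}$ is then generated by Algorithm 1. Put
$$t_n=n\tau+\alpha_n,\qquad q_n=\frac{v_n|u_n|}{b\,u_n},\qquad f_n=\frac{\beta_n-\alpha_n}b .$$
The sequences $\{q_n\}$ and $\{f_n\}$ converge, while $t_{n+1}-t_n\to\tau>0$. Interpolate the values $q_n$ and $f_n$ linearly at the nodes $t_n$, $n\ge n_0$, and extend by constants to the left. If $n_0$ is large, this gives $\eta$-Lipschitz functions $q:\mathbb R\to Y$ and $f:\mathbb R\to\mathbb R$, in the Euclidean sense, with $|q|\le1$ and $|f|\le\eta$. We may also assume $|u_n|>b+b_0$ for $n\ge n_0$.

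Let $\Pi(u)=\min\{(|u|-b_0)^+,b\}\,u/|u|$, with $\Pi(0)=0$, and define
$$F(u,t)=\big(q(t)\Pi(u),\ t+f(t)|\Pi(u)|\big).$$
Then $F$ fixes $\{0\}\times\mathbb R$ pointwise, and $F(y_n)=z_n$ for $n\ge n_0$.

In the Euclidean metric, $\Pi$ is $1$-Lipschitz and bounded by $b$, so $F$ is $(1+(2b+1)\eta)$-Lipschitz. The metric $g_0$ dominates the Euclidean metric and equals it on $\{|u|\le b\}$, which contains the image of $F$. Hence the pointwise Lipschitz constant of $F$ for $g$ at $x$ is at most $e^{\Phi(F(x))-\Phi(x)}$ times the Euclidean one. There are two cases.

- If $|u|<b_0$, then $F(u,t)=(0,t)$ locally and $\Phi\circ F\le\Phi$. The constant is at most $1$.
- If $|u|\ge b_0$, then $|q(t)\Pi(u)|\le|u|-b_0$, so $\Phi\circ F-\Phi\le-\epsilon b_0^2/2+b\eta$. The constant is at most $\exp\big(-\epsilon b_0^2/2+(3b+1)\eta\big)=1$.

Thus the locally Lipschitz mapping $F$ does not increase the length of any curve, and it is nonexpansive. □

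**Remark 4.** Take $p=2$ and $\kappa(r)=(1+r)^2$. The sequence of Theorem 4 satisfies (C1)–(C3) and is unbounded. Hence [8, Theorem 2] does not hold as stated. For small $\lambda$, a tail of this sequence also contradicts [9, Theorem 18]. With constant $\kappa$, Theorem 4 shows that the factor $\max\{1,k\,d(x_n,x_{n-1})\}$ cannot be omitted from (3.6).

**Example 1.** Exponents $p>2$ fail already in the Euclidean plane. On $[-1,1]^2$, define the $C^1$ mapping
$$G(u,t)=\Big(-\frac23u,\ t+\frac{u^2}{45}(\sin\log|u|-t)\Big),\qquad G(0,t)=(0,t).$$
With $\epsilon=u^2/45$, the Cauchy–Schwarz inequality gives
$$\|DG(u,t)(a,b)\|^2\le\frac49a^2+\Big((1-\epsilon)|b|+\frac{|ua|}9\Big)^2\le\frac49a^2+(1-\epsilon)b^2+\frac59a^2\le a^2+b^2 .$$
Let $F$ be the projection onto the square followed by $G$. Then $F$ is nonexpansive and fixes the origin. Put
$$u_n=\frac{(-1)^n}{\sqrt{n+3}},\qquad\gamma_n=\frac1{10},\qquad\lambda_n=\frac{2|u_{n+1}|-|u_n|}{|u_n|+|u_{n-1}|}\in\Big(0,\frac12\Big),$$
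and start from $x_0=(u_0,0)$ and $x_1=(u_1,0)$.

We claim that $x_n=(u_n,t_n)$ with $t_n,\ t_n+2D_n\in[-1,1]$, where $D_n=t_n-t_{n-1}$. If this holds up to $n$, then $y_n=(-2u_{n+1},t_n+\lambda_nD_n)$ lies in the square. Hence $x_{n+1}$ has first coordinate $u_{n+1}$, and
$$D_{n+1}=\lambda_nD_n+c_n(S_n-t_n-\lambda_nD_n),\qquad c_n=\frac2{25(n+4)},\qquad S_n=\sin\log\frac2{\sqrt{n+4}} .$$
Both $t_{n+1}$ and
$$t_{n+1}+2D_{n+1}=(1-3c_n)t_n+3\lambda_n(1-c_n)D_n+3c_nS_n$$
are convex combinations of $t_n$, $t_n+2D_n$ and $S_n$. This proves the claim. It follows that $|D_{n+1}|\le|D_n|/2+2c_n$, so $D_n=O(1/n)$. Therefore $\sum\|x_n-x_{n-1}\|^p<\infty$ for every $p>2$.

Suppose that $t_n\to t_*\ge0$. There are arbitrarily large $j$ such that $S_n\le-1/2$ for $j\le n\le2j$. For large $j$ of this kind, $D_{n+1}\le D_n^+/2-c_n/4$ on that range. Hence $D_n^+\le2^{j-n}|D_j|$ there, and
$$t_{2j+1}-t_j\le|D_j|-\frac14\sum_{n=j}^{2j}c_n\longrightarrow-\frac{\log2}{50},$$
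a contradiction. If $t_*<0$, the same argument applies to ranges on which $S_n\ge1/2$. Thus $\{x_n\}$ does not converge.

## 6. Conclusions

For nonexpansive mappings with a fixed point, conditions (C1)–(C3) guarantee convergence of the inertial Mann algorithm on all Hadamard manifolds with curvature bound $\kappa$ exactly when $\int_0^\infty dr/\kappa=\infty$. No curvature condition is needed if the fixed point set is bounded. When the curvature is bounded below, rule (3.6) replaces summability and gives the residual rate $o(n^{-1/2})$.

Two questions remain. The constant $\sigma/4$ in (3.6) has not been optimized, and larger constant inertia is admissible in flat spaces [5, 6]. We also do not know whether Theorem 4 holds in dimension two for all $\lambda$ and $\gamma$.
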